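# Near-Optimal Rates for Stochastic and Online Submodular Minimization with Simultaneous Function Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic submodular minimization with $k$-point feedback, each of $T$ sampled functions on $n$ elements is evaluated at $k$ sets, all chosen before any value is seen. Ito (2019) bounded the optimal error by $O(n/\sqrt{kT})$ from above and by $\Omega(n/\sqrt{2^kT}+\sqrt{n/T})$ from below. The two bounds differ exponentially in $k$. We show that the lower bound is tight up to a factor $O(\log^4 n)$, for every $k\ge2$, once $T$ exceeds a fixed polynomial in $n$. More generally, we give an algorithm whose regret on adversarially chosen submodular functions is
$$O\Big(\big(n\sqrt{T/2^k}+\sqrt{nT}\big)\log^4 n+n^{7/2}\log^8 n\Big).$$
Thus about $\log_2 n$ simultaneous evaluations per function are necessary and sufficient to nearly match full information over long horizons. This holds although every unbiased subgradient estimator with so few simultaneous queries has nearly linear Euclidean variance in the worst case. Our algorithm learns a norm in which the variance is small, apart from a term that a quadratic lower bound on the loss cancels.

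## 1 Introduction

Submodular minimization underlies many methods for segmentation, clustering and structured prediction (Bach, 2013). In learning applications the objective is often an average over random data, and only a few values of each sampled function can be measured. This leads to the problem
$$\min_{S\subseteq[n]}\;F(S):=\mathbb E\,f(S),\tag{1}$$
where $f:2^{[n]}\to[0,1]$ is a random submodular function.

Ito (2019) introduced the *$k$-point feedback* model for (1). In each round $t\le T$, an independent copy $f_t$ of $f$ is drawn. The learner names $k$ sets and then receives the values of $f_t$ on them. It never has access to $f_t$ again. At the end it outputs a set $\hat S$, whose *error* is $\mathbb EF(\hat S)-\min_SF(S)$.

In the *online* version, $f_t:2^{[n]}\to[0,1]$ is an arbitrary submodular function that may depend on earlier rounds. Along with its $k$ queries, the learner names a decision $S_t$. Its *regret* is
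$$R_T=\max_{S\subseteq[n]}\mathbb E\sum_{t=1}^T\big(f_t(S_t)-f_t(S)\big).$$
As in (1), the queries themselves incur no loss. An online algorithm solves (1) with error at most $R_T/T$ by returning $S_t$ for a uniformly random $t$.

With $n+1$ queries one can compute a subgradient of the Lovász extension of $f_t$. This gives regret $O(\sqrt{nT})$, which is optimal even with full information (Hazan & Kale, 2012). For $2\le k\le n+1$, Ito (2019) estimated the subgradient by subsampling and obtained error $O(n/\sqrt{kT})$. His lower bound matches this for constant $k$, but it decays exponentially in $k$ until it reaches the full-information rate. At $k=\log_2n$, the two bounds are a factor of about $\sqrt{n/\log n}$ apart (see Table 1). Two questions remain.

- **Q1.** Does the optimal error decrease polynomially or exponentially in the number of simultaneous queries?
- **Q2.** Can far fewer than $n$ simultaneous queries give nearly the full-information regret, even if the functions are chosen adversarially?

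**Table 1.** Error for problem (1) with $k$ simultaneous queries per function. The notation $\tilde O$ hides powers of $\log n$ only. The lower bound is capped at a constant.

| Result | Queries per function | Error |
|---|---|---|
| Subgradient descent (Hazan & Kale, 2012) | $n+1$ | $O(\sqrt{n/T})$ |
| Subsampled subgradients (Ito, 2019) | $2\le k\le n+1$ | $O(n/\sqrt{kT})$ |
| Lower bound (Ito, 2019) | any $k$ | $\Omega(n/\sqrt{2^kT}+\sqrt{n/T})$ |
| **ZO-LogDet (this work)** | $k\ge4$ | $\tilde O(n/\sqrt{2^kT}+\sqrt{n/T}+n^{7/2}/T)$ |

### 1.1 Summary of Contributions

We answer both questions for horizons $T\ge n^6\log_2^8(2n)$.

For Q1, we show that the decay is exponential, with exactly the base in Ito's lower bound. The minimax error is $\tilde\Theta(n/\sqrt{2^kT}+\sqrt{n/T})$ for every $k\ge2$. In particular, the leading term in the total number of evaluations needed for error $\epsilon$ drops from $O(n^2/\epsilon^2)$ to $\tilde O(n/\epsilon^2)$.

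For Q2, we prove the same rate for online regret. The number of simultaneous queries needed to come within polylogarithmic factors of full information is $\log_2n-O(\log\log n)$.

A better Euclidean variance bound cannot give these results, since the bound $O(n/k)$ for subsampling is optimal (Proposition 1). Instead, our algorithm maintains a relaxed matrix of pairwise moments, which defines a metric on the ground set. Its queries move groups of nearby elements together. The resulting estimator has small variance in the norm of that matrix, up to a term that measures how nonlinear the function is along these moves. The same term appears with the opposite sign when we add a valid quadratic correction to the loss.

Our upper bound holds for every $T$, but its additive term dominates for short horizons. We do not determine the minimax rate in that range.

### 1.2 Related Work

**Submodular minimization with limited feedback.** Online submodular minimization was studied by Hazan & Kale (2012) and Jegelka & Bilmes (2011). The closest work to ours is Ito (2019), to which the model and the lower bound are due. Farzin et al. (2026) recently studied a bandit method that rounds two points with a common threshold.

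**Sampling subgradients of a fixed function.** Chakrabarty et al. (2017), Hamoudi et al. (2019) and Axelrod et al. (2020) sample subgradients of the Lovász extension at sublinear amortized cost. The last of these uses $\tilde O(n/\epsilon^2)$ evaluations in total. These methods compute a full subgradient and then track its changes by binary search. They therefore need many adaptive queries to one function.

**Variance reduction and sketching.** Evaluating both terms of a difference on the same sample is the basis of SVRG (Johnson & Zhang, 2013). Ji et al. (2019) apply this to function values by sharing the random probes within each difference and combining them with coordinate-wise differences. We use both devices across scales of subsampling. Our sketch also uses bit testing (Cormode & Muthukrishnan, 2005), geometric subsampling (Indyk & Woodruff, 2005) and randomized telescoping (Rhee & Glynn, 2015). The random cells are a variant of the exponential-shift partitions of Miller et al. (2013). Lee & Naor (2005) developed the use of random partitions to build Lipschitz partitions of unity.

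**Online learning with local norms.** Abernethy et al. (2008) control bandit estimators in the local norm of a barrier. Hazan & Levy (2014) let accumulated curvature shrink the exploration region. Christiano (2014) used the log-determinant regularizer on relaxed moment matrices. Our quadratic correction multiplies a valid linear inequality by a variable, as in Sherali & Adams (1990).

**Notations.** Throughout, $n\ge2$ and
$$\lambda=\log_2(2n),\qquad \omega=\max\{1,\,n2^{-k}\}.$$
The symbol $O(\cdot)$ hides absolute constants. We write $e_i$ for a coordinate vector, $v(S)=\sum_{i\in S}v_i$, $\{y>\theta\}=\{i:y_i>\theta\}$, and $f(i\mid S)=f(S\cup\{i\})-f(S)$. The coordinate-wise maximum of two vectors is $y\vee z$.

## 2 Variance-Reduced Estimation from Simultaneous Queries

For an ordering $\pi$ of $[n]$, the *greedy vector* $g^\pi$ of a submodular function $f$ has entries $g_i^\pi=f(i\mid\text{elements before }i)$. The classical inequality of Edmonds (1970) states that
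$$g^\pi(S)\le f(S)-f(\emptyset)\quad\text{for all }S,\qquad\text{with equality on prefixes of }\pi.\tag{2}$$
If $f$ takes values in $[0,1]$, then $\|g^\pi\|_\infty\le1$. Applying (2) to the set $S$ of positive entries gives $\|g^\pi\|_1=2g^\pi(S)-g^\pi([n])\le2$.

The *greedy vector at* $y\in\mathbb R^n$ uses the ordering that sorts $y$ decreasingly, with ties broken by a fixed rule. It is a subgradient of the Lovász extension at $y$ (Lovász, 1983). We first record why the Euclidean norm is unsuitable for estimating it.

**Proposition 1.** *Fix an ordering. Suppose that an estimator $\hat g$ uses $k$ simultaneous queries and is unbiased for the greedy vector of every submodular $f:2^{[n]}\to[0,1]$. Then $\mathbb E\|\hat g\|_2^2\ge(n-1)/(4k+2)$ for some such $f$.*

### 2.1 Bit-Sketch Estimator

We begin with set functions that are nearly additive. Let $h$ be a set function on $[m]$, where $m$ is a power of two, and let $0\le d\le\log_2m$ be an integer.

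Draw a uniformly random set $U_d\subseteq[m]$ of size $2^d$. Label its elements, in increasing order, by the strings in $\{0,1\}^d$. Put $B_0=U_d$, and for $1\le b\le d$ let $B_b$ consist of the elements whose $b$th bit is one. For $s=d-1,\dots,0$, draw $U_s$ as a uniformly random half of $U_{s+1}$.

Given $y=(y_0,\dots,y_d)$, let $j(y)\in U_d$ be the element whose $b$th bit is one exactly when $|y_b|>|y_0|/2$. Define
$$\operatorname{dec}_s(y)=m2^{-s}\,y_0\,\mathbf 1[j(y)\in U_s]\,e_{j(y)}.$$
We apply this decoder to two kinds of input.

- For $0\le s\le d$, let $Z_s=\operatorname{dec}_s(y)$ with $y_b=h(B_b\cap U_s)$ for all $b$.
- For $0\le s<d$ and $0\le r\le d+1$, let $Z_{s,r}=\operatorname{dec}_s(y)$ with $y_b=h(B_b\cap U_s)$ for $b<r$ and $y_b=h(B_b\cap U_{s+1})$ for $b\ge r$.

Bit-Sketch chooses uniformly among the $J=1+d(d+1)$ terms
$$Z_d\qquad\text{and}\qquad Z_{s,r+1}-Z_{s,r}\quad(0\le s<d,\ 0\le r\le d).\tag{3}$$
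It evaluates only the chosen term and returns $J$ times its value. We denote the output by $\hat h$. The two sides of each difference share all queries but one, which is what gives the factor $2^{-k}$ in our final bound.

**Lemma 1.** *Let $a\in\mathbb R^m$ and $\nu\in\mathbb R_{\ge0}^m$, with $\|a\|_1\le2$. Suppose that $|h(W)|\le1$ and $|h(W)-a(W)|\le\nu(W)$ for all $W\subseteq[m]$. Then Bit-Sketch uses at most $d+2$ simultaneous queries to $h$, and*
$$\mathbb E\hat h_j=h(\{j\}),\qquad\|\hat h\|_1\le2Jm,\qquad\mathbb E\|\hat h\|_1^2\le1024J^2\big(m2^{-d}\|a\|_1+m\|\nu\|_1\big).$$

### 2.2 Cell-Sketch Estimator

A general submodular function is far from additive. We therefore apply Bit-Sketch to groups of elements, chosen with the help of a matrix.

Let $\mathcal Y$ be the set of positive semidefinite matrices $Y$, indexed by $\{0,\dots,n\}$, such that:

- all entries lie in $[0,1]$, $Y_{00}=1$, and $Y_{0i}=Y_{ii}$ for all $i$;
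- $D(i,j):=Y_{ii}+Y_{jj}-2Y_{ij}$ satisfies the triangle inequality on $[n]$.

This set is compact and convex. It contains $Y^S:=(1,\mathbf 1_S)(1,\mathbf 1_S)^\top$ for every $S\subseteq[n]$.

Fix $Y\in\mathcal Y$. Write $Y_c=(Y_{ci})_{i\in[n]}$, $x=Y_0$, $M=Y+\mathrm{Id}/n$ and $\|v\|_M^2=v^\top Mv$. Vectors in $\mathbb R^n$ are given a zero in coordinate $0$. Then
$$\|e_c\|_M^2\le2\quad(0\le c\le n),\qquad\|e_i-e_j\|_M^2\le D(i,j)+2/n\le3\quad(i,j\in[n]).\tag{4}$$
Our goal is to estimate the greedy vector $g$ at $x$. Relabel the elements so that its ordering is $1,\dots,n$, and put $\bar x_i=x_i+(n-i)/n$.

**Decomposition over scales.** For $\delta>0$, let $p^\delta(i)\in\mathbb R^n$ be the probability vector with $p_c^\delta(i)\propto\exp(-D(i,c)/\delta)$. Let $\mathcal D=\{2^{-l}:0\le l\le\lfloor\log_2n\rfloor\}$. Its smallest element $\delta_*$ lies in $[1/n,2/n)$. We have $g=G_*+\sum_{\delta\in\mathcal D}G_\delta$, where
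$$G_1=\sum_ig_i\,p^1(i),\qquad G_\delta=\sum_ig_i\big(p^\delta(i)-p^{2\delta}(i)\big)\ \ (\delta<1),\qquad G_*=\sum_ig_i\big(e_i-p^{\delta_*}(i)\big).$$

**Random cells.** For a scale $\delta$, draw independent standard exponential variables $X_c,X_c'$ for $c\in[n]$. Define
$$\psi_c^\delta(i)=\left(\min\left\{\ln\frac{X_c+X'_c}{X_c},\ \min_{b\ne c}\Big[\ln\frac{X_b}{X_c}+\frac{D(i,b)-D(i,c)}{\delta}\Big]\right\}\right)_+.\tag{5}$$
Draw the family $\psi^{2\delta}$ in the same way, independently. For each *cell* $C=(c,c')\in[n]^2$, put
$$\varphi_C=\frac\delta2\min\{\psi_c^\delta,\psi_{c'}^{2\delta},1\},\qquad z_C=\begin{cases}e_c&\text{if }\delta=1,\\ e_c-e_{c'}&\text{if }\delta<1.\end{cases}$$
Finally, draw $\theta$ uniformly from $[0,3]$ and set
$$P=\{\bar x>\theta\},\qquad A_C=\{\bar x+\varphi_C>\theta\}\setminus P,\qquad A=\bigcup_CA_C.$$
The set $P$ is a prefix of the ordering. The sets $A_C$ are disjoint by Lemma 3 below.

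**Estimators for one scale.** If $A=\emptyset$, set $\hat G_\delta^+=\hat G_\delta^-=0$. Otherwise, let $m$ be the least power of two with $m\ge|A|$. List the cells with $A_C\ne\emptyset$, and pad the list to length $m$ with dummy cells having $A_C=\emptyset$ and $z_C=0$. Let $\hat h$ be the output of Bit-Sketch, with $d=\min\{k-3,\log_2m\}$, on the function
$$h(W)=f\Big(P\cup\bigcup_{C\in W}A_C\Big)-f(P).$$
For $i\in A_C$, write $C(i)=C$ and $\beta_i=f\big(i\mid P\cup(A_C\cap[i-1])\big)-g_i$. With $\kappa=(1-e^{-2})/2$ and $i$ uniform in $A$, define
$$\hat G_\delta^+=\frac6{\kappa\delta}\sum_C\hat h_Cz_C,\qquad\hat G_\delta^-=-\frac6{\kappa\delta}\,|A|\,\beta_i\,z_{C(i)}.$$
The coordinate-wise term $\hat G_\delta^-$ removes the bias of $\hat G_\delta^+$.

**The combined estimator.** Let $\hat G_*=ng_i(e_i-p^{\delta_*}(i))$, with $i$ uniform in $[n]$. Cell-Sketch chooses uniformly among the $2|\mathcal D|+1$ estimators $\hat G_*$, $\hat G_\delta^+$ and $\hat G_\delta^-$. It evaluates only the chosen one and multiplies it by $2|\mathcal D|+1$. We denote the result by $\hat g$.

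### 2.3 Variance Analysis

For $c\in[n]$, let $g^c$ be the greedy vector at $Y_c$, and define
$$\Gamma(f,Y)=\sum_{c=1}^n\langle g^c-g,\,Y_c\rangle.\tag{6}$$
Each summand is the error of linearizing the Lovász extension at $x$ and evaluating the result at $Y_c$. In particular, $\Gamma\ge0$.

**Lemma 2.** *There is an absolute constant $K\ge16$ with the following property. For every $k\ge4$, $Y\in\mathcal Y$ and submodular $f:2^{[n]}\to[0,1]$, Cell-Sketch uses at most $k$ simultaneous queries, and*
$$\mathbb E\hat g=g,\qquad\|\hat g\|_M\le K\lambda^3n,\qquad\mathbb E\|\hat g\|_M^2\le K\lambda^7\big(\omega+n\,\Gamma(f,Y)\big).$$

When $k\ge\log_2n$, the first term of the variance bound is polylogarithmic. The second term can be large, but the next section cancels it.

## 3 ZO-LogDet Algorithm for Online and Stochastic Minimization

### 3.1 ZO-LogDet Algorithm

By (2), the inequality $(g^c-g)(S)\le f(S)-f(\emptyset)-g(S)$ holds for all $S$, and its right side is nonnegative. It therefore remains true when the left side is multiplied by $\mathbf 1[c\in S]$. After this multiplication, the left side is a linear function of $Y^S$. Its value at the current matrix is the $c$th summand of (6). ZO-LogDet adds a small multiple of these functions to the usual linearized loss.

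> **Algorithm 1: ZO-LogDet**
>
> **Input:** $T$, $k\ge4$, stepsize $\eta>0$, weight $\alpha\in(0,1]$.
>
> **For** $t=1,\dots,T$:
>
> 1. Compute $Y^{(t)}=\arg\min_{Y\in\mathcal Y}\big\{\eta\sum_{s<t}\ell_s(Y)-\ln\det(Y+\mathrm{Id}/n)\big\}$.
> 2. Play $S_t=\{Y_0^{(t)}>\theta_t\}$, with $\theta_t$ uniform in $[0,1]$.
> 3. With probability $1/2$, run Cell-Sketch on $(f_t,Y^{(t)})$, and set $c_t=0$ and $v_t=2\hat g$.
> 4. Otherwise, draw $c,i\in[n]$ independently and uniformly. Set $c_t=c$ and $v_t=2\alpha n(g_i^c-g_i)e_i$, where $g$ and $g^c$ are the greedy vectors of $f_t$ at $Y_0^{(t)}$ and $Y_c^{(t)}$.
> 5. Define $\ell_t(Y)=e_{c_t}^\top Yv_t$.
>
> **Output** for problem (1): $S_t$ for a uniformly random $t$.

Step 4 takes four queries. All queries of a round are determined by $Y^{(t)}$ and fresh randomness, so they can be made simultaneously. Step 1 is a convex program with one semidefinite constraint and $O(n^3)$ linear constraints. We treat it as solved exactly.

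### 3.2 Regret and Complexity Analysis

**Theorem 1.** *Let $k\ge4$, and choose*
$$\alpha=\sqrt{\frac\omega n},\qquad\eta=\min\left\{\frac1{\lambda^3}\sqrt{\frac n{\omega T}},\ \frac{\alpha}{8K\lambda^7n^2}\right\}.$$
*For any submodular functions $f_t:2^{[n]}\to[0,1]$, each of which may depend on earlier rounds, Algorithm 1 satisfies*
$$R_T=O\Big(\lambda^4\sqrt{n\omega T}+\lambda^8n^{7/2}\omega^{-1/2}\Big).$$

Here $\sqrt{n\omega T}=\max\{\sqrt{nT},\,n\sqrt{T/2^k}\}$, and the second term does not depend on $T$. We compare this with the lower bound of Ito (2019). For completeness, the supplementary materials include a short proof in our normalization.

**Proposition 2 (Ito, 2019).** *For every algorithm with $k$-point feedback, there is an instance of (1) on which its error is at least $\frac1{16}\min\{1,\sqrt{n\omega/T}\}$.*

**Corollary 1 (Minimax rate).** *Let $k\ge2$ and $T\ge\lambda^8n^6/\omega^2$. The minimax error for (1), and the minimax value of $R_T/T$, both lie between*
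$$\Omega\left(\frac n{\sqrt{2^kT}}+\sqrt{\frac nT}\right)\qquad\text{and}\qquad O\left(\Big(\frac n{\sqrt{2^kT}}+\sqrt{\frac nT}\Big)\log^4n\right).$$

In this range, the ratio to the full-information rate is $\tilde\Theta(\sqrt\omega)$. It is polylogarithmic in $n$ exactly when $k\ge\log_2n-O(\log\log n)$.

**Corollary 2 (Function query complexity).** *With $k=\max\{4,\lceil\log_2n\rceil\}$, Algorithm 1 solves (1) to error $\epsilon\in(0,1)$ using $O\big((n\epsilon^{-2}+n^{7/2}\epsilon^{-1})\log^9n\big)$ evaluations in total.*

The earlier bound $O(n/\sqrt{kT})$ leads to $O(n^2\epsilon^{-2})$ evaluations for every choice of $k$. By Proposition 2, at least $\Omega(n\epsilon^{-2})$ sampled functions are necessary when $\epsilon<1/16$.

## 4 Conclusion

For horizons beyond a fixed polynomial in $n$, we have determined the minimax rate of submodular minimization with $k\ge2$ simultaneous queries, up to logarithmic factors. The rate is the same for sampled and adversarial functions. It decreases as $2^{-k/2}$ until it reaches the full-information rate near $k=\log_2n$. We do not claim that the exponent $7/2$ in the additive term is optimal. Whether that term can be removed for independent samples remains open.

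---

# Supplementary Materials: Technical Proofs

## A Proofs for the Estimators

### A.1 Auxiliary Lemmas

Lipschitz constants below refer to the semimetric $D$.

**Lemma 3.** *The functions $\psi_c^\delta$, $c\in[n]$, are $(2/\delta)$-Lipschitz and have disjoint supports. Almost surely, each $i$ lies in exactly one support, whose index we denote by $c(i)$. For each $i$, the index $c(i)$ has law $p^\delta(i)$, and $\psi_{c(i)}^\delta(i)$ is a standard exponential variable independent of $c(i)$. Moreover,*
$$\mathbb E\max_iD(i,c(i))\le\delta(1+2\ln n).$$

*Proof.* Each function $D(\cdot,c)$ is 1-Lipschitz, so the Lipschitz bound follows from (5).

Fix $i$. The numbers $X_ce^{D(i,c)/\delta}$ and $(X_c+X_c')e^{D(i,c)/\delta}$ are the first two arrival times of a Poisson process of rate $e^{-D(i,c)/\delta}$. These processes are independent for different $c$. Let $t_1<t_2$ be the first two arrivals of their superposition, and let $c(i)$ be the process that produces $t_1$. Then (5) reads
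$$\psi_c^\delta(i)=\mathbf 1[c=c(i)]\ln(t_2/t_1).$$
In a superposition of Poisson processes, the source of an arrival is independent of the arrival times and has probability proportional to its rate. Also, $t_1/t_2$ is uniform on $(0,1)$. This proves the claims about supports and distributions.

The normalizing constant of $p^\delta(i)$ is at least one, because $D(i,i)=0$. Hence
$$\Pr\big[\max_iD(i,c(i))>u\big]\le\min\{1,n^2e^{-u/\delta}\}.$$
Integrating over $u\ge0$ gives the last claim. ∎

Next, define
$$N(S)=f(S)-f(\emptyset)-g(S),\qquad\bar N(y)=\int_{\mathbb R}N(\{y>\theta\})\,d\theta.$$
By (2), $N$ is nonnegative and vanishes on prefixes, including $\emptyset$ and $[n]$. It is also submodular, so
$$N(S\cup S')\le N(S)+N(S'),\qquad\bar N(y\vee z)\le\bar N(y)+\bar N(z).\tag{7}$$
For any ordering $\pi$ we have $(g^\pi-g)([n])=0$, and therefore $\langle g^\pi-g,y\rangle=\int(g^\pi-g)(\{y>\theta\})\,d\theta$. It follows from (2) that
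$$\bar N(y)=\max_\pi\langle g^\pi-g,y\rangle,$$
and that the greedy vector at $y$ attains the maximum.

Thus $\bar N$ is subadditive, positively homogeneous, and unchanged when a constant is added to all coordinates. It vanishes on nonincreasing vectors. In addition, $\Gamma=\sum_c\bar N(Y_c)$.

**Lemma 4.** *If $\varphi:[n]\to\mathbb R_{\ge0}$ is 1-Lipschitz, then*
$$\bar N(\bar x+\varphi)\le2\sum_{c:\,\varphi(c)>0}\bar N(Y_c).$$

*Proof.* The vector $\bar x-x$ is nonincreasing, so subadditivity gives $\bar N(\bar x+\varphi)\le\bar N(x+\varphi)$.

For each $c$ with $\varphi(c)>0$, define $y^c\in\mathbb R^n$ by
$$y_i^c=x_i+\varphi(c)-D(c,i)=2Y_{ci}+\varphi(c)-x_c.$$
The second expression shows that $\bar N(y^c)=2\bar N(Y_c)$. The first expression and the Lipschitz condition show that $y^c\le x+\varphi$, with equality in coordinate $c$. Also, $x\le x+\varphi$, with equality outside the support of $\varphi$. Hence $x+\varphi=x\vee\bigvee_cy^c$. Now apply (7) and $\bar N(x)=0$. ∎

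### A.2 Proof of Lemma 1

The two vectors in a difference in (3) use the same queries except for the one with index $r$. Thus each term uses at most $d+2$ queries, none of which depends on $h$. The bound $\|\hat h\|_1\le2Jm$ follows from $|h|\le1$.

**Expectation.** By definition, $Z_{s,d+1}=Z_s$. The vector $Z_{s,0}$ is decoded from the same values as $Z_{s+1}$. Conditionally on $U_d,\dots,U_{s+1}$, each element of $U_{s+1}$ belongs to $U_s$ with probability $1/2$. Therefore $\mathbb EZ_{s,0}=\mathbb EZ_{s+1}$, and
$$\mathbb E\hat h=\mathbb EZ_d+\sum_{s<d}(\mathbb EZ_s-\mathbb EZ_{s+1})=\mathbb EZ_0.$$
Here $U_0=\{j\}$ for a uniform $j\in[m]$. The hypothesis gives $h(\emptyset)=0$, so the decoder returns $j$ whenever $h(\{j\})\ne0$. Thus $Z_0=m\,h(\{j\})e_j$, which proves the formula for $\mathbb E\hat h$.

**Size of a difference.** Fix $s<d$ and write $U=U_{s+1}$. Let $j^*$ maximize $|a_j|$ over $U$, and put
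$$\tau=\sum_{j\in U\setminus\{j^*\}}|a_j|,\qquad\xi=\tau+\nu(U).$$
For every $W\subseteq U$,
$$\big|h(W)-a_{j^*}\mathbf 1[j^*\in W]\big|\le\xi.\tag{8}$$
We claim that
$$\|Z_{s,r+1}-Z_{s,r}\|_1\le m2^{-s}\min\{8\xi,2\}.\tag{9}$$
The bound with $2$ follows from $|h|\le1$. For the bound with $8\xi$, consider three cases.

1. Suppose $|a_{j^*}|\le3\xi$. By (8), each value $y_0$ has magnitude at most $4\xi$, which suffices.

2. Suppose $|a_{j^*}|>3\xi$ and $j^*\in U_s$. A query with index $b$ then contains $j^*$ exactly when $j^*\in B_b$. For $b\ge1$, (8) gives
$$|y_b|\ge|a_{j^*}|-\xi>\tfrac12(|a_{j^*}|+\xi)\ge\tfrac12|y_0|\quad\text{if }j^*\in B_b,$$
$$|y_b|\le\xi<\tfrac12(|a_{j^*}|-\xi)\le\tfrac12|y_0|\quad\text{if }j^*\notin B_b.$$
Both decoders therefore return $j^*$, and their values $y_0$ differ by at most $2\xi$.

3. Suppose $|a_{j^*}|>3\xi$ and $j^*\notin U_s$. The calculation in case 2 shows that the decoder for $Z_{s,0}$ returns $j^*$, so $Z_{s,0}=0$. Every $Z_{s,r}$ with $r\ge1$ has $|y_0|=|h(U_s)|\le\xi$.

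This proves (9).

**Second moment.** The set $U$ is a uniformly random subset of $[m]$ of density $q=2^{s+1}/m$. Hence $\mathbb E\nu(U)=q\|\nu\|_1$, and two distinct elements both lie in $U$ with probability at most $q^2$. For each $i\in U$ we have $\tau\le\sum_{j\in U\setminus\{i\}}|a_j|$. Consequently,
$$\mathbb E\tau^2\le\mathbb E\sum_{i,j\in U,\ i\ne j}|a_i||a_j|\le q^2\|a\|_1^2.$$
Since $\min\{8\xi,2\}^2\le128\tau^2+32\nu(U)$, inequality (9) gives
$$\mathbb E\|Z_{s,r+1}-Z_{s,r}\|_1^2\le\frac4{q^2}\big(128q^2\|a\|_1^2+32q\|\nu\|_1\big)\le1024\|a\|_1+64m\|\nu\|_1.$$
For the remaining term, $|h|\le1$ gives
$$\mathbb E\|Z_d\|_1^2\le(m2^{-d})^2\,\mathbb E|h(U_d)|\le m2^{-d}\big(\|a\|_1+\|\nu\|_1\big).$$
The second moment of $\hat h$ is at most $J^2$ times the larger of these two bounds. ∎

### A.3 Proof of Lemma 2

The estimator $\hat G_\delta^+$ uses at most $d+3\le k$ values of $f$, including $f(P)$. The estimators $\hat G_\delta^-$ and $\hat G_*$ use at most four and two values, respectively. No query depends on $f$.

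Fix $\delta\in\mathcal D$. By Lemma 3, the functions $\varphi_C$ are 1-Lipschitz and have disjoint supports. They take values in $[0,\delta/2]$. Write $\mathbb E_\theta$ for expectation over $\theta$ with the cells fixed. Since $0\le\bar x_i<2$,
$$\Pr\nolimits_\theta[i\in A_C]=\varphi_C(i)/3.\tag{10}$$
The values $\bar x_i$ are at least $1/n$ apart, and those with $i\in A$ lie in $(\theta-\delta/2,\theta]$. Hence $|A|\le n\delta/2+1\le3n\delta/2$. When $A\ne\emptyset$, it follows that
$$m\le3n\delta,\qquad m2^{-d}\le24\omega,\qquad J=O(\lambda^2).\tag{11}$$

**Near-additivity of $h$.** Put $a_C=g(A_C)$ and $\nu_C=N(P\cup A_C)$. Then $\|a\|_1\le2$ and $|h|\le1$. Since $N(P)=0$, inequality (7) gives
$$0\le h(W)-a(W)=N\Big(P\cup\bigcup_{C\in W}A_C\Big)\le\nu(W).$$
Thus Lemma 1 applies, and $h(\{C\})=a_C+\nu_C$.

Note that $P\cup A_C=\{\bar x+\varphi_C>\theta\}$. By (10), Lemma 4 and the disjointness of the supports,
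$$\mathbb E_\theta\|a\|_1\le\frac\delta6\|g\|_1\le\frac\delta3,\qquad\mathbb E_\theta\|\nu\|_1\le\frac13\sum_C\bar N(\bar x+\varphi_C)\le\frac23\Gamma.\tag{12}$$
These bounds hold for every realization of the cells.

For $i\in A_C$, the set $P\cup(A_C\cap[i-1])$ is contained in $[i-1]$. Submodularity and telescoping therefore give
$$0\le\beta_i\le2,\qquad\sum_{i\in A_C}\beta_i=\nu_C.\tag{13}$$

**Expectation.** By Lemma 1, (13) and (10),
$$\mathbb E\hat G_\delta^++\mathbb E\hat G_\delta^-=\frac6{\kappa\delta}\,\mathbb E\sum_Ca_Cz_C=\frac2{\kappa\delta}\sum_ig_i\,\mathbb E\sum_C\varphi_C(i)z_C.$$
For independent standard exponential variables $X$ and $X'$, we have $\mathbb E\min\{X,X',1\}=\kappa$. Lemma 3 thus gives
$$\mathbb E\varphi_{(c,c')}(i)=\frac{\kappa\delta}2\,p_c^\delta(i)\,p_{c'}^{2\delta}(i).$$
Substituting this shows that $\mathbb E\hat G_\delta^++\mathbb E\hat G_\delta^-=G_\delta$. Since also $\mathbb E\hat G_*=G_*$, we obtain $\mathbb E\hat g=g$.

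**Second moment.** Let $\rho$ be the largest value of $\|z_C\|_M^2$ over cells with $\varphi_C\not\equiv0$. It depends on the cells but not on $\theta$.

If $\varphi_{(c,c')}(i)>0$, then $c$ and $c'$ are the indices assigned to $i$ at scales $\delta$ and $2\delta$. Moreover, $D(c,c')\le D(i,c)+D(i,c')$. For $\delta<1$, Lemma 3 and (4) give
$$\mathbb E\rho\le3\delta(1+2\ln n)+2/n=O(\lambda\delta).$$
For $\delta=1$, the same order follows from $\rho\le2$.

Condition on the cells. Lemma 1, (11) and (12) yield
$$\mathbb E\big[\|\hat G_\delta^+\|_M^2\mid\text{cells}\big]=O\Big(\frac{\rho\lambda^4}{\delta^2}\Big)\big(\omega\,\mathbb E_\theta\|a\|_1+n\delta\,\mathbb E_\theta\|\nu\|_1\big)=O\Big(\frac{\rho\lambda^4}{\delta}\Big)(\omega+n\Gamma).$$
By (13), the average of $|A|^2\beta_i^2$ over $i\in A$ is at most $2m\|\nu\|_1$. Hence the same bound holds for $\hat G_\delta^-$. Averaging over the cells gives
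$$\mathbb E\|\hat G_\delta^\pm\|_M^2=O\big(\lambda^5(\omega+n\Gamma)\big).$$

For the finest scale, Jensen's inequality, (4) and Lemma 3 give
$$\|e_i-p^{\delta_*}(i)\|_M^2\le\sum_cp_c^{\delta_*}(i)\big(D(i,c)+2/n\big)=O(\lambda/n).$$
Since $\|g\|_2^2\le2$, it follows that $\mathbb E\|\hat G_*\|_M^2=O(\lambda)$.

Cell-Sketch multiplies one of these estimators by $2|\mathcal D|+1=O(\lambda)$. This proves the second-moment bound.

**Uniform bound.** By Lemma 1, (4), (11) and (13), we have $\|\hat G_\delta^\pm\|_M=O(Jm/\delta)=O(\lambda^2n)$. Also, $\|\hat G_*\|_M\le\sqrt3\,n$. Hence $\|\hat g\|_M=O(\lambda^3n)$. ∎

### A.4 Proof of Proposition 1

Take the ordering $1,\dots,n$. For $j\in[n-1]$, let
$$f_j(S)=\tfrac12\mathbf 1\big[[j]\not\subseteq S\big]+\tfrac12\mathbf 1\big[S\not\subseteq[j]\big].$$
Both terms are submodular, and the greedy vector of $f_j$ is $(e_{j+1}-e_j)/2$.

Fix the estimator's random seed, and hence its $k$ queries. Let $\hat g^{(j)}$ be its output on $f_j$. For a fixed query, each of the two indicators is monotone in $j$. Thus $[n-1]$ splits into at most $2k+1$ intervals on which $\hat g^{(j)}$ is constant. Telescoping within each interval and applying Cauchy–Schwarz gives
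$$\sum_j\langle\hat g^{(j)},e_{j+1}-e_j\rangle\le\Big(2(2k+1)\sum_j\|\hat g^{(j)}\|_2^2\Big)^{1/2}.$$
By unbiasedness, the left side has expectation $n-1$. Jensen's inequality then gives $\sum_j\mathbb E\|\hat g^{(j)}\|_2^2\ge(n-1)^2/(4k+2)$. Some index $j$ satisfies the claim. ∎

## B Proofs for ZO-LogDet

### B.1 Auxiliary Lemma

The following is the standard local-norm bound for the log-determinant regularizer. Write $M_t=Y^{(t)}+\mathrm{Id}/n$.

**Lemma 5.** *Suppose that $\sqrt2\,\eta\|v_t\|_{M_t}\le1/2$ for all $t$. Then, for every $Y\in\mathcal Y$,*
$$\sum_{t=1}^T\big(\ell_t(Y^{(t)})-\ell_t(Y)\big)\le\frac{(n+1)\ln(n+1)}\eta+2\eta\sum_{t=1}^T\|v_t\|_{M_t}^2.$$

*Proof.* Let $\Psi_t$ be the objective in Step 1, defined also for $t=T+1$. Put
$$H_t=\frac\eta2M_t^{1/2}\big(e_{c_t}v_t^\top+v_te_{c_t}^\top\big)M_t^{1/2},\qquad X=M_t^{-1/2}M_{t+1}M_t^{-1/2}.$$
By (4), $\|H_t\|_F\le\sqrt2\,\eta\|v_t\|_{M_t}\le1/2$. First-order optimality of $Y^{(t)}$ gives
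$$\Psi_t(Y^{(t+1)})\ge\Psi_t(Y^{(t)})+\operatorname{tr}(X-\mathrm{Id})-\ln\det X.$$
Also, $\eta\ell_t(Y^{(t+1)})-\eta\ell_t(Y^{(t)})=\operatorname{tr}\big(H_t(X-\mathrm{Id})\big)$. Therefore
$$\begin{aligned}\Psi_{t+1}(Y^{(t+1)})-\Psi_t(Y^{(t)})-\eta\ell_t(Y^{(t)})&\ge\operatorname{tr}\big((\mathrm{Id}+H_t)(X-\mathrm{Id})\big)-\ln\det X\\&\overset{\text{(i)}}\ge\ln\det(\mathrm{Id}+H_t)-\operatorname{tr}H_t\overset{\text{(ii)}}\ge-\|H_t\|_F^2.\end{aligned}$$
In (i), the minimum over $X\succ0$ is attained at $(\mathrm{Id}+H_t)^{-1}$. In (ii), we use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$.

Sum over $t$ and use $\Psi_{T+1}(Y^{(T+1)})\le\Psi_{T+1}(Y)$. It remains to bound the range of the regularizer. Every $Y\in\mathcal Y$ has trace at most $n+1$, so $0\le\ln\det(\mathrm{Id}+nY)\le(n+1)\ln(n+1)$. ∎

### B.2 Proof of Theorem 1

Let $\mathbb E_t$ denote expectation conditional on $f_t$ and all earlier rounds. Let $g$, $g^c$ and $N$ refer to $(f_t,Y^{(t)})$, and put $\Gamma_t=\Gamma(f_t,Y^{(t)})$. By Lemma 2 and Step 4,
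$$\mathbb E_t\ell_t(Y)=\langle g,Y_0\rangle+\frac\alpha n\sum_{c=1}^n\langle g^c-g,Y_c\rangle.$$

**Value at the current matrix.** The set $S_t$ is a prefix of the ordering that defines $g$, and it contains $i$ with probability $Y_{0i}^{(t)}$. By (2),
$$\mathbb E_t\ell_t(Y^{(t)})=\mathbb E_tf_t(S_t)-f_t(\emptyset)+\frac\alpha n\Gamma_t.\tag{14}$$

**Value at a comparator.** Fix $S\subseteq[n]$. We have $(g^c-g)(S)\le N(S)$, $N(S)\ge0$ and $\alpha\le1$. Hence
$$\mathbb E_t\ell_t(Y^S)=g(S)+\frac\alpha n\sum_{c\in S}(g^c-g)(S)\le g(S)+N(S)=f_t(S)-f_t(\emptyset).\tag{15}$$

**Size of the estimates.** We have $\|g^c-g\|_2^2\le\|g^c-g\|_\infty\|g^c-g\|_1\le8$. Using Lemma 2, (4), $\alpha^2n=\omega$ and $K\ge16$, we obtain
$$\mathbb E_t\|v_t\|_{M_t}^2\le2K\lambda^7(\omega+n\Gamma_t)+32\alpha^2n\le4K\lambda^7(\omega+n\Gamma_t).\tag{16}$$
Moreover, $\|v_t\|_{M_t}\le2K\lambda^3n$ in both Step 3 and Step 4. Since $\eta\le1/(8K\lambda^7n^2)$, the condition of Lemma 5 holds.

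**Combining the bounds.** Apply Lemma 5 with $Y=Y^S$ and take expectations. By (14)–(16),
$$\mathbb E\sum_t\big(f_t(S_t)-f_t(S)\big)\le\frac{(n+1)\ln(n+1)}\eta+8K\lambda^7\eta\omega T+\Big(8K\lambda^7\eta n-\frac\alpha n\Big)\mathbb E\sum_t\Gamma_t.$$
The last term is nonpositive, by the choice of $\eta$ and because $\Gamma_t\ge0$. The second term is $O(\lambda^4\sqrt{n\omega T})$. The first term is $O(\lambda^4\sqrt{n\omega T}+\lambda^8n^3/\alpha)$, and $n^3/\alpha=n^{7/2}\omega^{-1/2}$. ∎

### B.3 Proof of Proposition 2

Put $\gamma=\frac14\min\{1,\sqrt{n\omega/T}\}$. For $\sigma\in\{\pm1\}^n$, draw a pair $(i,y)\in[n]\times\{\pm1\}$ with probability $(1+\gamma\sigma_iy)/(2n)$. The sampled function is
$$f(S)=\frac{1-y\chi_i(S)}2,\qquad\chi_i(S)=2\cdot\mathbf 1[i\in S]-1.$$
It is modular and takes values in $\{0,1\}$. The excess value of a set $S$ is $\frac\gamma n|\{i:\chi_i(S)\ne\sigma_i\}|$.

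Let $\sigma^i$ be $\sigma$ with its $i$th sign flipped, and fix the queries of one round. Their answers partition the $2n$ pairs into at most $Q=\min\{2^k,2n\}$ classes. A class of size $u$ has probability at least $u/(4n)$ under every sign vector. Replacing $\sigma$ by $\sigma^i$ changes this probability by at most $\gamma/n$, and changes it for at most $u$ indices $i$. The $\chi^2$-divergences between the answer distributions under $\sigma$ and $\sigma^i$ therefore sum over $i$ to at most $4\gamma^2Q/n$.

Let $\mathbb P_\sigma$ be the law of the whole interaction, including the output. By $\mathrm{KL}\le\chi^2$, the chain rule, and $\omega Q\le2n$,
$$\frac1n\sum_i\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^i})\le\frac{4\gamma^2QT}{n^2}\le\frac12.$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$. For uniform $\sigma$ and $i$, the output thus has $\chi_i(\hat S)\ne\sigma_i$ with probability at least $1/4$. Some $\sigma$ gives error at least $\gamma/4$. ∎

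### B.4 Proofs of Corollaries 1 and 2

In the stochastic model, $f_t$ is independent of $S_t$. The output therefore has error at most $R_T/T$. It suffices to prove the upper bound of Corollary 1 for regret and the lower bound for error.

Suppose that $T\ge\lambda^8n^6/\omega^2$. Since $\omega\le n$, we have $T\ge n\omega$, and Proposition 2 gives the lower bound.

For $k\ge4$, the second term in Theorem 1 is at most the first, which gives the upper bound. For $k\in\{2,3\}$, use the estimator $ng_ie_i$ with $i$ uniform. It is unbiased, takes two queries, and has Euclidean second moment at most $2n$. Projected online gradient descent on $[0,1]^n$ with stepsize $\eta$ (Zinkevich, 2003), followed by the rounding in Step 2, then has regret at most $n/(2\eta)+\eta nT$. Taking $\eta=T^{-1/2}$ gives $O(n\sqrt T)$, as required. This proves Corollary 1.

In Corollary 2 we have $\omega=1$. By Theorem 1, error $\epsilon$ is reached after $T=O\big(\lambda^8(n\epsilon^{-2}+n^{7/2}\epsilon^{-1})\big)$ rounds. Each round uses $O(\lambda)$ evaluations. ∎
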